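# A Short Convergence Proof for Circulant Preconditioned Hermitian Toeplitz Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of R. Chan's theorem on the conjugate gradient method with Strang's circulant preconditioner $S$. Let $A$ be a Hermitian Toeplitz matrix of sufficiently large order, generated by a positive function $f$ in the Wiener class. A single dimension count, applied to eigenvectors, shows that the spectrum of $S^{-1}A$ clusters at one. Applied to residuals, it shows that in exact arithmetic all but $6k$ steps of the method multiply the error by at most a constant times $\sum_{|j|>k}|a_j|$, where the $a_j$ are the Fourier coefficients of $f$. If $f$ also has an integrable $(l+1)$-th derivative, $l>0$, the bound $c^q((q-1)!)^{-2l}$ for the relative error after $2q$ steps follows by multiplying these factors. No matrix splitting, interlacing theorem or polynomial construction is needed.

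**Abbreviated Title.** A Short Proof for Toeplitz Systems

**Key words.** Toeplitz matrix, circulant preconditioner, conjugate gradient method, superlinear convergence

**AMS(MOS) subject classifications.** 65F10, 65F15

## 1. Introduction.

This paper is concerned with the speed of the preconditioned conjugate gradient method for Hermitian positive definite Toeplitz systems $A_nx=b$. Strang [12] suggested preconditioning with the circulant $S_n$ that shares the central diagonals of $A_n$, so that a step costs $O(n\log n)$ operations. For real symmetric matrices generated by a positive function $f$ in the Wiener class, R. Chan and Strang [3] showed that the eigenvalues of $S_n^{-1}A_n$ cluster at one.

In [1], R. Chan proved the Hermitian case. He also showed that if $f$ has in addition an integrable $(l+1)$-th derivative, $l>0$, then for large $n$ the errors satisfy

$$\|e_{2q}\|\le \frac{c^q}{((q-1)!)^{2l}}\,\|e_0\|. \tag{1}$$

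His proof splits $S_n-A_n$ into a matrix of low rank and one of small norm. It then resolves the low rank part into positive and negative rank one terms, locates the eigenvalues by interlacing, and constructs a polynomial vanishing at the extreme pairs. R. Chan and Yeung [4] obtained rates for Lipschitz classes with the help of Jackson's theorem; see R. Chan and Ng [2] for a survey.

The last stage of that proof can be shortened by general results on compact perturbations of the identity. Winther [13] bounds the error by a product over eigenvalues, and Moret [11] bounds the GMRES residual by a product of singular values. This gives the shortest route to (1) that we can assemble from earlier work. It still has three stages: a splitting, an eigenvalue estimate, and a polynomial or determinant argument that converts the estimate into a rate.

Here we count the slow steps of the iteration directly. The matrices $A_n$ and $S_n$ act almost identically on a vector that begins and ends with $k$ zeros, and any $2k+1$ independent vectors have such a vector as a nonzero combination. We apply this remark to the residuals themselves. Thus the rate is obtained without the clustering theorem, and the only property of the method that we use is that it minimizes the error.

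In §2 we give the dimension count and deduce the clustering. In §3 we bound the number of slow steps and derive (1). In §4 we treat the other two preconditioners of [1]. Finally, §5 says which ingredients are borrowed and what the shorter argument costs. The norm minimizing property of $S_n$ in [1, §5] is unrelated to these proofs and is not discussed.

## 2. The Spectrum.

Throughout the paper we assume that

$$f(\theta)=\sum_{j=-\infty}^{\infty}a_je^{-ij\theta}>0,\qquad a_{-j}=\bar a_j,\qquad \sum_j|a_j|<\infty .$$

We fix constants with $0<f_{\min}<f<f_{\max}$ and put

$$\kappa=\frac{f_{\max}}{f_{\min}},\qquad \tau_k=\sum_{|j|>k}|a_j|,\qquad \delta_k=\frac{\tau_k}{f_{\min}}\qquad(k=0,1,2,\dots).$$

These numbers do not depend on $n$, and $\delta_k\to0$.

Let $Z_j$ be the $n$ by $n$ matrix with ones in the positions $(r,s)$ where $r-s=j$, and zeros elsewhere. Let $P_j$ be the permutation matrix with ones where $r-s\equiv j \pmod n$. Dropping the subscript $n$, the Toeplitz matrix and Strang's circulant are the Hermitian matrices

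$$A=\sum_j a_jZ_j,\qquad S=\sum_j w_ja_jP_j, \tag{2}$$

where $w_j=1$, $\frac12$ or $0$ according as $|j|$ is less than, equal to or greater than $n/2$. This covers both odd and even $n$. We begin with the standard bounds.

**Theorem 1.** *If $f$ is a positive function in the Wiener class, there is an $n_0$ such that the spectra of $A$ and $S$ lie in $[f_{\min},f_{\max}]$ for all $n\ge n_0$.*

**Proof:** For $A$, use $x^*Ax=\frac1{2\pi}\int_0^{2\pi}f(\theta)\,|\sum_s x_se^{-is\theta}|^2\,d\theta$ and Parseval's identity. Since $P_j=P_1^j$ and $P_1$ is unitary, each eigenvalue of $S$ equals $\sum_j w_ja_je^{-ij\theta}$ for some real $\theta$. This differs from $f(\theta)$ by at most $\sum_j(1-w_j)|a_j|$, which tends to zero as $n\to\infty$. The range of $f$ is a compact subset of $(f_{\min},f_{\max})$, so the claim follows. $\square$

From now on $n\ge n_0$. We write

$$M=S^{-1}A,\qquad E=I-M=S^{-1}(S-A),\qquad \langle x,y\rangle=y^*Sx,\qquad \|x\|_S^2=\langle x,x\rangle .$$

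Both $M$ and $E$ are self-adjoint for this inner product. By Theorem 1 the Rayleigh quotient $x^*Ax/x^*Sx$, and hence the spectrum of $M$, lies in $[\kappa^{-1},\kappa]$.

The Toeplitz structure enters once more, in the following estimate.

**Lemma 1.** *Let $0\le k<n/2$. If the first $k$ and the last $k$ entries of $x$ vanish, then*

$$\|(S-A)x\|_2\le\tau_k\|x\|_2\qquad\text{and}\qquad \|Ex\|_S\le\delta_k\|x\|_S .$$

**Proof:** By (2), $(S-A)x=\sum_j a_j(w_jP_j-Z_j)x$. The terms with $|j|\le k$ vanish, because $w_j=1$ and shifting $x$ by at most $k$ places is the same as rotating it. For every $j$, the matrix $w_jP_j-Z_j$ is a permutation matrix with each one replaced by $w_j$ or $w_j-1$, so its $l_2$ norm is at most one. This proves the first inequality. The second follows from $\|Ex\|_S\le f_{\min}^{-1/2}\|(S-A)x\|_2$ and $\|x\|_2\le f_{\min}^{-1/2}\|x\|_S$. $\square$

Next comes the dimension count.

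**Lemma 2.** *Let $v_0,\dots,v_{2k}$ be nonzero vectors with $\langle v_i,v_j\rangle=\langle Ev_i,Ev_j\rangle=0$ for $i\ne j$. Then $\|Ev_j\|_S\le\delta_k\|v_j\|_S$ for at least one $j$.*

**Proof:** The $2k+1$ vectors are independent. Hence $k<n/2$, and some nonzero $x=\sum_j c_jv_j$ satisfies the $2k$ linear conditions of Lemma 1. By orthogonality,

$$\sum_j|c_j|^2\left(\|Ev_j\|_S^2-\delta_k^2\|v_j\|_S^2\right)=\|Ex\|_S^2-\delta_k^2\|x\|_S^2\le0 .$$

So the brackets cannot all be positive. $\square$

**Theorem 2.** *Let $f$ be a positive function in the Wiener class, $n\ge n_0$ and $k\ge0$. Then at most $2k$ eigenvalues of $S^{-1}A$ lie outside $[1-\delta_k,1+\delta_k]$, and at most $2k$ eigenvalues of $S-A$ lie outside $[-\tau_k,\tau_k]$.*

**Proof:** Any $2k+1$ orthogonal eigenvectors of $M$ with $|1-\lambda|>\delta_k$ would contradict Lemma 2. Likewise, if $2k+1$ eigenvalues of $S-A$ exceeded $\tau_k$ in modulus, then $\|(S-A)x\|_2>\tau_k\|x\|_2$ for all nonzero $x$ in a subspace of dimension $2k+1$. One such $x$ would contradict Lemma 1. $\square$

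Since $\tau_k$ and $\delta_k$ tend to zero, these are the clustering statements of [1, Theorem 2 and Corollary].

## 3. The Convergence Rate.

Let $e_j=A^{-1}b-x_j$ be the error after $j$ steps of the preconditioned conjugate gradient method in exact arithmetic, with arbitrary $b$ and $x_0$. We measure it by $\|e\|=(e^*Ae)^{1/2}$, which is the norm of [1] written in the original variables. The defining property of the method, see Hestenes and Stiefel [9], is that $e_j$ is the vector of least norm in $e_0+\mathcal K_j$, where

$$\mathcal K_j=\operatorname{span}\{Me_0,M^2e_0,\dots,M^je_0\},\qquad \mathcal K_0=\{0\}.$$

In particular $\|e_j\|$ never increases.

**Theorem 3.** *Let $f$ be a positive function in the Wiener class, $n\ge n_0$ and $k\ge 0$. Then*

$$\|e_{j+1}\|\le\kappa\,\delta_k\,\|e_j\| \tag{3}$$

*for all $j\ge0$, with at most $6k$ exceptions.*

**Proof:** The preconditioned residual $z_j=Me_j$ belongs to $\mathcal K_{j+1}$. By the minimality of $e_j$, we have $\langle z_j,y\rangle=y^*Ae_j=0$ for all $y\in\mathcal K_j$. If $j\ge i+3$, then both $z_i$ and $E^2z_i$ belong to $\mathcal K_j$. Hence

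$$\langle z_i,z_j\rangle=0,\qquad \langle Ez_i,Ez_j\rangle=\langle E^2z_i,z_j\rangle=0\qquad(j\ge i+3). \tag{4}$$

Next, $Ee_j=e_j-z_j$ belongs to $e_0+\mathcal K_{j+1}$, so $\|e_{j+1}\|\le\|Ee_j\|$. For every $y$ we have $\|y\|^2=\langle My,y\rangle$, and the spectrum of $M$ lies in $[\kappa^{-1},\kappa]$. Therefore $\kappa^{-1}\|y\|^2\le\|My\|_S^2\le\kappa\|y\|^2$. Taking $y=Ee_j$ and $y=e_j$, we get

$$\frac{\|e_{j+1}\|}{\|e_j\|}\le\frac{\|Ee_j\|}{\|e_j\|}\le\kappa\,\frac{\|Ez_j\|_S}{\|z_j\|_S}\qquad(e_j\neq0). \tag{5}$$

If (3) fails at $j$, then $z_j\ne0$, and (5) gives $\|Ez_j\|_S>\delta_k\|z_j\|_S$. Among $6k+1$ such indices, $2k+1$ would be congruent modulo 3. By (4), their residuals would contradict Lemma 2. $\square$

Given $0<\epsilon<1$, choose $k$ with $\kappa\delta_k\le\epsilon$. Then Theorem 3 yields

$$\|e_q\|\le\epsilon^{\,q-6k}\|e_0\|\qquad(q\ge0,\ n\ge n_0), \tag{6}$$

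which is superlinear convergence, uniformly in $n$. For smooth $f$ we use all values of $k$ together.

**Theorem 4.** *Let $f$ be positive, $2\pi$-periodic and $(l+1)$-times differentiable, with $f^{(l+1)}\in L^1[0,2\pi)$ and $l>0$. There is a constant $c_1$, depending only on $f$ and $l$, such that for all $n\ge n_0$ and $q\ge1$,*

$$\|e_q\|\le\frac{c_1^{\,q}}{(q!)^l}\,\|e_0\|. \tag{7}$$

*In particular, (1) holds with $c=c_1^2$.*

**Proof:** Integration by parts gives $|a_j|\le\hat c\,|j|^{-l-1}$ for $j\ne0$, with $\hat c=\|f^{(l+1)}\|_{L^1}$; see Katznelson [10]. Thus $f$ is in the Wiener class, and comparison with an integral gives

$$\kappa\delta_k\le\frac{c_0}{(k+1)^l},\qquad c_0=\frac{2\hat c\,\kappa}{f_{\min}}\Big(1+\frac1l\Big).$$

We may suppose $e_q\ne0$. List the $q$ ratios $\|e_{j+1}\|/\|e_j\|$, $0\le j<q$, in decreasing order as $\rho_1\ge\dots\ge\rho_q$. For $k=\lceil i/6\rceil-1$ we have $6k<i$, so Theorem 3 gives

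$$\rho_i\le\kappa\delta_k\le c_0\,(6/i)^l .$$

Multiplying over $i=1,\dots,q$, we obtain (7) with $c_1=6^lc_0$. To get (1), replace $q$ by $2q$ and use $(2q)!\ge((q-1)!)^2$. $\square$

*Remark:* Smoothness was used only through the decay of the coefficients. So (7) holds for any real $l>0$ whenever $f$ is positive and $a_j=O(|j|^{-l-1})$.

## 4. Other Preconditioners.

The other two circulants in [1] also have the form (2), a point of view due to R. Chan and Yeung [5]. The weights are $w_j=1$ for R. Chan's $R_n$ and $w_j=1-|j|/n$ for T. Chan's $T_n$ [6] when $|j|<n$, and zero otherwise. In both cases $0\le w_j\le1$, and $w_j\to1$ for each fixed $j$. By dominated convergence, the proof of Theorem 1 is still valid.

For $R_n$ we have $w_j=1$ whenever $|j|<n/2$. Hence both lemmas and all four theorems hold as stated with $R_n$ in place of $S$.

For $T_n$, a term with $|j|\le k$ in the proof of Lemma 1 becomes $-\frac{|j|}{n}a_jZ_jx$. Hence Theorems 2 and 3 hold with $\tau_k$ replaced by

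$$\tau_k+\frac1n\sum_{|j|\le k}|j|\,|a_j| ,$$

and $\delta_k$ changed accordingly. For fixed $k$ the added term tends to zero as $n\to\infty$. Choosing $k$ with $\kappa\tau_k/f_{\min}<\epsilon$, we obtain clustering within $\epsilon$ and the bound (6) for all $n$ beyond a threshold depending on $\epsilon$.

## 5. Concluding Remarks.

The clustering and the rate (1) are R. Chan's results [1], and the proof of Theorem 1 is the usual one. Lemma 1 expresses for vectors the observation behind his splitting, that $S-A$ is concentrated in two corners. Intersecting subspaces as in Lemma 2 is the familiar idea of the Courant–Fischer theorem, and (4) reflects the three-term recurrence of the residuals. For compact perturbations of the identity, it is known that the ratio of successive errors tends to zero; see Fortuna [7] and Herzog and Sachs [8].

What we have not found elsewhere is the application of the dimension count to every third residual, which gives Theorem 3. This replaces both the localization of the eigenvalues and the polynomial construction. It also gives information that the cumulative bound (1) does not, since it limits the number of individual slow steps over the entire iteration.

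The price is the count $6k$ for steps, against $2k$ for eigenvalues. In (1) this affects only the constant $c$. For faster decay it can matter more. If $a_j=0$ for $|j|>k$, for example, Theorem 2 implies termination within $2k+1$ steps, while Theorem 3 gives only $6k+1$.
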